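\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bP}{\bar\Phi}

\begin{document}

\begin{center}
{\Large\bfseries Sharp Calibration of Maximum Frequency Selection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small\noindent
A selected model is often trusted because it reappears in most resamples of the data. We determine how often this trust is misplaced, in the worst case over all selection algorithms and all numbers of candidate models. A model is a set of sign assertions, and the estimators need only be asymptotically normal and bootstrap consistent one model at a time. Under half-sampling, the largest limiting probability that a false model reaches frequency $1-\epsilon$ is exactly $2\epsilon$ for every $\epsilon<1/2$. Under the ordinary bootstrap it is $(7+o(1))\epsilon$ as $\epsilon\to0$, where $7=\lfloor 2/(3-e)\rfloor$. Among exchangeable schemes with the variance of the bootstrap, the factor is bounded if and only if a resample omits more than one third of the observations. The main tool is a representation theorem. In the limit, every selector behaves like a random rule applied to a Gaussian statistic plus Gaussian noise. The rule is independent of the statistic, and the noise level depends only on the omitted fraction. Confidence intervals after selection and a bound on overfitting follow, with no restriction on the number of predictors.
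\end{quotation}

\section{Introduction}\label{sec:intro}

Suppose that independent pairs $(x_i,y_i)$, with $x_i\in\R^{p_n}$, are described by the working model
\begin{equation}\label{eq:lm}
y_i=x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
and that a few predictors are to be selected. Liu and Rao \cite{LR} run the adaptive LASSO \cite{Zou} on bootstrap samples and record, at each dimension, the maximum frequency (MF) attained by any model. Their procedure rests on the idea that this frequency is high at the true dimension and drops once noise variables enter. They regard it as an estimated posterior probability and suggest applying it to other selectors. Their theory does not quantify the drop: at overfit dimensions, the argument shows only that a certain upper bound fails to vanish.

This leaves a basic question open. \emph{How likely is it that a false model is selected in $95\%$ of the resamples?} For one sign assertion fixed in advance, the answer is at most $5\%$ in the limit. The most frequent model, however, is the winner among perhaps exponentially many candidates, and the algorithm that picks it need not be bootstrap consistent.

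The question goes back to the bootstrap support of Felsenstein \cite{Fel}. In the problem of regions \cite{EHH,ET}, it is studied through expansions in a Gaussian model with smooth boundaries. Shimodaira and Terada \cite{ST} adjust that theory for selection and obtain a factor of two for a flat boundary. Limit laws of resampling frequencies are known for particular rules in fixed dimension \cite{BY,HLZY}. A factor of two that is free of the number of competitors also occurs in rank verification \cite{GM,HF,Sood}, for the rule that picks the largest coordinates in a parametric family.

Frequencies of whole models or sign patterns are used for consistent selection in \cite{Bach,BCF}. For general selectors, stability selection bounds false selections under exchangeability of the noise variables \cite{MB}, or bounds the selection of variables that the base method rarely picks \cite{SS}. Bagging has assumption-free guarantees of stability and reproducibility \cite{SBW,ASW,SM}, but these do not address whether the output is correct. Inference after black-box selection has been based on a known stability parameter \cite{ZJ}, on asymptotically normal summaries that determine the selection \cite{LMT}, or on small subsamples and selection behavior that stabilizes with the sample size \cite{GVW}. We know of no earlier sharp error bound for the frequency of an arbitrary selector.

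Let $\Err(\pi)$ be the worst limiting probability that some false model has frequency at least $\pi$. We prove that
\begin{equation}\label{eq:main}
\begin{aligned}
\Err(\pi)&=2(1-\pi),\quad \pi>1/2, &&\text{under half-sampling},\\
\Err(\pi)&=(7+o(1))(1-\pi),\quad \pi\to1, &&\text{under the paired bootstrap}.
\end{aligned}
\end{equation}
The two schemes give a sample mean the same resampling variance, so the classical Gaussian theory does not distinguish them. The following example shows why they differ.

\emph{Example 1.} Let $x\in\R^k$ be centered Gaussian with unit variances and common correlation $-c$, where $0\le c<1/(k-1)$. Let $y\sim N(0,1)$ be independent of $x$. On each bootstrap sample, choose the predictor $l$ that maximizes $\sum_i x_{il}y_i$, with the sum taken over the \emph{distinct} observations. Attach the sign of its least squares coefficient on the bootstrap sample. Every output is false.

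The sign is exposed to bootstrap noise of variance one. The choice of predictor is exposed only to the noise caused by omitted observations, which has variance $1/(e-1)$. If $(1+c)/2>1/(e-1)$, then at high thresholds a stable positive sign almost always comes with a stable choice. Each predictor then contributes about $1-\pi$ to the error. Such a $c$ exists exactly when $k\le7$.

The main work is to show that no selector does worse. We reduce to a bounded list of models, represent their limiting frequencies in a Gaussian experiment, and solve a packing problem in that experiment.

Sections \ref{sec:res} and \ref{sec:MF} describe the resampling schemes and the procedure. Section \ref{sec:asy} gives the representation theorem and the confidence intervals. Section \ref{sec:cal} establishes \eqref{eq:main}. Section \ref{sec:reg} treats regression with arbitrarily many predictors, and Section \ref{sec:ext} gives extensions. The longer proofs are in Appendix \ref{app}.

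\section{Resampling an arbitrary selector}\label{sec:res}

Let $Z_1,\dots,Z_n$ be i.i.d.\ with a law $P_n$ that may change with $n$. Let $W_1,\dots,W_n$ be nonnegative exchangeable weights, independent of the data, with $\sum_iW_i=n$. The \emph{resample} consists of the pairs $(Z_i,W_i)$ with $W_i>0$, listed in random order. Write $D$ for their number. We assume the following throughout.

\medskip
(A1) For some $q\in(0,1)$ and $\tau>0$,
\[
\frac Dn\overset{p}{\to}1-q,\qquad \frac1n\sum_i(W_i-1)^2\overset{p}{\to}\tau^2,\qquad \frac1n\sum_iW_i^3=O_p(1).
\]

Put
\[
\rho=1-q,\qquad \sigma^2=q/(1-q).
\]
The Cauchy--Schwarz inequality $n^2\le D\sum_iW_i^2$ shows that $\sigma\le\tau$. Two schemes are of particular interest.

1. \emph{Bootstrapping pairs.} The weights are multinomial. Here $q=1/e$, $\tau=1$ and $\sigma^2=1/(e-1)$.

2. \emph{Half-sampling.} A uniformly chosen set of $\lfloor n/2\rfloor$ observations receives equal weights. Here $q=1/2$ and $\tau=\sigma=1$.

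A \emph{selector} is any measurable, possibly randomized, rule that takes a resample and either returns an element of a countable set $\M_n$ or abstains. Let $P^*$ and $E^*$ denote probability and expectation given the data. The frequency of $M\in\M_n$ is
\[
F_M=P^*(\text{the selector returns }M).
\]
We write $\Phi$ for the standard normal distribution function, $\bP=1-\Phi$, and $\phi_\sigma$ for the $N(0,\sigma^2I_d)$ density. For a threshold $\pi$ we always put $z=\Phi^{-1}(\pi)$.

Every scheme can be imitated by independent subsampling.

\begin{lemma}\label{lem:red}
There is a sequence $\rho_n\to\rho$ with the following property. Let $S\subset\{1,\dots,n\}$ contain each index independently with probability $\rho_n$. For every selector there are functions $a_M(S)\ge0$ of $S$ and $(Z_i)_{i\in S}$ such that $\sum_Ma_M(S)\le1$ and
\[
\sum_M|F_M-E^*a_M(S)|\le\eta_n,
\]
where $\eta_n\to0$ is deterministic and depends only on the scheme.
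\end{lemma}

\section{The signed MF procedure}\label{sec:MF}

A selector that always returns the same variables has frequency one, whether or not they matter. To calibrate arbitrary selectors, the output must therefore assert something that a resample can contradict. In regression we use the signs of the coefficients.

\medskip
\noindent\textbf{Algorithm 1} (the signed MF procedure).
\begin{enumerate}
\item Draw $B$ resamples.
\item On each resample, run any selection method, keeping at most one set of predictors of each size $j\le J$.
\item Refit each set by weighted least squares on that resample and attach the signs of the coefficients. Discard the set if the fit is not unique or a coefficient is zero.
\item At each dimension $j$, let $\MF_j$ be the largest count of any signed model. Certify that model if $\MF_j/B\ge\pi$.
\end{enumerate}

\begin{remark}
Screening, pilot estimates and adaptive weights must be recomputed within each resample. With access to the full data, a selector could always return the largest of many independent null statistics, whose sign is very stable. For the same reason no general bound is possible for a scheme that omits nothing, such as the Bayesian bootstrap.
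\end{remark}

\begin{remark}
The Monte Carlo frequencies $\hat F_M$ satisfy $E^*\sum_M(\hat F_M-F_M)^2\le1/B$. The explicit upper bounds below are continuous in $\pi$. They therefore hold for $\hat F_M$ whenever $B\to\infty$, however many candidates there are.
\end{remark}

\section{Asymptotic properties of selection frequencies}\label{sec:asy}

Attach to each $M\in\M_n$ a real parameter $\theta_M$, an estimate $\hat\theta_M$, its resampled version $\hat\theta^*_M$, and a deterministic scale $s_M>0$. Put $T_M=(\hat\theta_M-\theta_M)/s_M$. The next two conditions are required along every \emph{deterministic} sequence $M=M_n\in\M_n$.

\medskip
(A2) $T_M=n^{-1/2}\sum_if_M(Z_i)+o_p(1)$, where $Ef_M=0$, $Ef_M^2=1$, and the Lindeberg condition holds: $E[f_M^2\one\{|f_M|>\eta\sqrt n\}]\to0$ for all $\eta>0$.

\medskip
(A3) $\sup_x\big|P^*\{(\hat\theta^*_M-\hat\theta_M)/s_M\le x\}-\Phi(x/\tau)\big|\overset{p}{\to}0$.

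\medskip
These conditions say that the usual inference works for a model chosen in advance. They involve no simultaneous approximation over $\M_n$ and do not restrict the selector. They suffice because only a few models can be frequent.

\begin{lemma}\label{lem:list}
Let $\pi>\rho$ and $\eta>0$. There are a constant $K=K(\pi,\rho,\eta)$ and deterministic lists $L_n\subset\M_n$, with $|L_n|\le K$, such that
\[
\limsup_nP(F_M\ge\pi\text{ for some }M\notin L_n)\le\eta.
\]
Consequently, if events $Q_M$ satisfy $\sup_MP(Q_M)\to0$, then
\begin{equation}\label{eq:transfer}
P(\text{for some }M,\ F_M\ge\pi\text{ and }Q_M\text{ occurs})\to0.
\end{equation}
\end{lemma}

The models on the list may still be chosen in an arbitrarily complicated way. The next theorem describes their frequencies in the limit. It is in the spirit of the asymptotic representation theorem for statistical experiments \cite{vdV}, but concerns probabilities conditional on the data.

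\begin{thm}\label{thm:rep}
Let $M_{n,1},\dots,M_{n,K}$ be distinct deterministic models. Let $f_n$ take values in $\R^d$, have mean zero and covariance tending to $I_d$, and satisfy the Lindeberg condition. Put $T_n=n^{-1/2}\sum_if_n(Z_i)$. For any sequence of selectors, every subsequence has a further subsequence along which
\[
(T_n,F_{M_{n,1}},\dots,F_{M_{n,K}})\ \overset{d}{\to}\ (T,H_1(T),\dots,H_K(T)).
\]
Here $T\sim N(0,I_d)$, and $H=(H_1,\dots,H_K)$ is a random continuous function that is independent of $T$. Almost surely,
\begin{equation}\label{eq:H}
H_l(x)=\int b_l(y)\phi_\sigma(y-x)\,dy
\end{equation}
for some functions $b_l\ge0$ with $\sum_lb_l\le1$.
\end{thm}

Everything else that the selector uses is absorbed into $H$. Given $H$, we observe a standard normal vector, and the frequencies are those of a parametric bootstrap with noise variance $\sigma^2$. The variance $\tau^2$ of the weights does not appear.

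In this experiment, the regions on which different models are frequent lie far apart. The following lemma limits their total probability.

\begin{lemma}\label{lem:pack}
Let $\gamma=N(0,I_d)$, let $u_1,\dots,u_K$ be unit vectors, and let $E_1,\dots,E_K$ be closed sets at mutual distance at least $2R>0$. If $E_l\subset\{x:u_l^Tx\ge t\}$ for all $l$, then
\begin{align}
\gamma\Big(\bigcup_lE_l\Big)&\le\frac{\bP(t)}{\bP(t-R)},\label{eq:p1}\\
\gamma\Big(\bigcup_lE_l\Big)&\le(k-1)\bP(t)+k\exp\Big\{-\frac{k-1}{k}R^2\Big\},\qquad k=2,3,\dots\label{eq:p2}
\end{align}
If $t\ge R$, then \eqref{eq:p1} holds under the weaker condition $E_l\subset\{x:|u_l^Tx|\ge t\}$.
\end{lemma}

Neither bound depends on $d$ or $K$. Together, the last three results bound the selection bias of a frequent model.

\begin{thm}\label{thm:tail}
Assume (A1)--(A2). Let $\max(1/2,\rho)<\pi<1$ and $R=\sigma z$. For every $t$,
\[
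\limsup_nP(F_M\ge\pi\text{ and }T_M\ge t\text{ for some }M\in\M_n)
\]
is at most the right side of \eqref{eq:p1} and at most the right side of \eqref{eq:p2}. If $t\ge R$, the first bound also holds with $|T_M|$ in place of $T_M$.
\end{thm}

\begin{corollary}\label{cor:ci}
In Theorem \ref{thm:tail}, suppose also that $\hat s_M/s_M\overset{p}{\to}1$ along deterministic sequences, and let $t\ge\sigma z$. Report the interval $\hat\theta_M\pm t\hat s_M$ whenever $F_M\ge\pi$. The probability of reporting an interval that misses its target has upper limit at most $\bP(t)/\bP(t-\sigma z)$.
\end{corollary}

\begin{proof}
For small $\eta>0$, apply \eqref{eq:transfer} with $Q_M=\{\hat s_M/s_M<1-\eta\}$. Apply Theorem \ref{thm:tail} with $t$ and $z$ multiplied by $1-\eta$, and let $\eta\to0$.
\end{proof}

Under half-sampling we may take $t=z$. Thus a frequency of $97.5\%$ justifies the ordinary full-sample $95\%$ interval, in the sense of the corollary, with no widening. Under the paired bootstrap, a frequency of $99\%$ justifies the multiplier $2.08$ in place of $1.96$.

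\section{Calibration of the maximum frequency}\label{sec:cal}

Now let $M$ assert that $\theta_M>0$, and call $M$ \emph{false} if $\theta_M\le0$. We require that the selector does not contradict its own input.

\medskip
(A4) The selector returns $M$ only on resamples with $\hat\theta_M^*\ge0$.

\medskip
A model may make several sign assertions, and it is then false if any one of them fails. In that case we let $\theta_M$ refer to a failing assertion. This choice is used only in the analysis.

For a fixed resampling scheme, define
\[
\Err(\pi)=\sup\ \limsup_nP(F_M\ge\pi\text{ for some false }M\in\M_n).
\]
The supremum is over all sequences of distributions, candidate sets, estimators and selectors that satisfy (A2)--(A4).

\begin{thm}\label{thm:main}
Assume (A1), and put $r=\sigma^2/\tau^2\in(0,1]$.
\begin{enumerate}
\item If $\pi<\rho$, then $\Err(\pi)=1$.
\item If $\max(1/2,\rho)<\pi<1$, then for every integer $k\ge2$,
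\[
2\bP(\tau z)\le\Err(\pi)\le\min\left\{\frac{\bP(\tau z)}{\bP((\tau-\sigma)z)},\ (k-1)\bP(\tau z)+ke^{-(k-1)\sigma^2z^2/k}\right\}.
\]
\item If $r>1/2$, put $N=2r/(2r-1)$. Then
\[
\lceil N\rceil-1\le\liminf_{\pi\to1}\frac{\Err(\pi)}{\bP(\tau z)}\le\limsup_{\pi\to1}\frac{\Err(\pi)}{\bP(\tau z)}\le\lfloor N\rfloor.
\]
If $r\le1/2$, then $\Err(\pi)/\bP(\tau z)\to\infty$ as $\pi\to1$.
\end{enumerate}
The lower bounds in parts 2 and 3 already hold for Algorithm 1 in Gaussian linear regression.
\end{thm}

The quantity $\bP(\tau z)$ is the error for a single null assertion fixed in advance. The ratio in part 3 is therefore the whole price of selection.

\begin{corollary}\label{cor:27}
Under half-sampling, $\Err(\pi)=2(1-\pi)$ for all $\pi\in(1/2,1)$. Under the paired bootstrap,
\begin{equation}\label{eq:boot}
\Err(\pi)\le\frac{1-\pi}{\bP\big(\{1-(e-1)^{-1/2}\}z\big)}\quad\text{for }1-1/e<\pi<1,
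\qquad \lim_{\pi\to1}\frac{\Err(\pi)}{1-\pi}=7.
\end{equation}
For any scheme with $\tau=1$, the ratio $\Err(\pi)/(1-\pi)$ is bounded if and only if $q>1/3$.
\end{corollary}

\begin{proof}
When $\sigma=\tau=1$, the lower bound and the first upper bound in part 2 coincide. For the bootstrap, $r=1/(e-1)$ and $N=2/(3-e)=7.099\ldots$. When $\tau=1$, the inequality $r>1/2$ is equivalent to $q>1/3$.
\end{proof}

The factor seven appears only at extreme thresholds. At the usual thresholds the bound in \eqref{eq:boot} is smaller, as Table \ref{tab} shows. An error of $5\%$ is guaranteed by a frequency of $97.5\%$ under half-sampling and by $98.5\%$ under the bootstrap.

\begin{table}[h]
\centering
\caption{Worst limiting probability that a false model reaches frequency $\pi$.}\label{tab}
\medskip
\begin{tabular}{|l|ccccc|}
\hline
$\pi$ & 0.90 & 0.95 & 0.975 & 0.985 & 0.99\\
\hline
Half-sampling (exact) & 0.200 & 0.100 & 0.050 & 0.030 & 0.020\\
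Paired bootstrap (upper bound) & 0.263 & 0.144 & 0.078 & 0.050 & 0.035\\
\hline
\end{tabular}
\end{table}

\section{Ultra-high dimensional regression}\label{sec:reg}

We return to Algorithm 1, with i.i.d.\ observations $Z_i=(x_i,y_i)$. Fix the largest dimension $J$, and let $p_n$ be arbitrary.

\medskip
(A5) The eighth moments of $y$ and of the coordinates of $x$ are uniformly bounded. For constants $0<c_0\le c_1$, the interval $[c_0,c_1]$ contains $\Var(y\mid x)$ and the eigenvalues of $\Sigma_A=E x_Ax_A^T$ for every set $A$ of at most $J$ predictors.

\medskip
The target for $A$ is the projection coefficient $\beta_A=\Sigma_A^{-1}Ex_Ay$. A signed model is false if one of these coefficients is zero or has the opposite sign.

\begin{corollary}\label{cor:reg}
Assume (A1) and (A5), and use any selection method in Algorithm 1.
\begin{enumerate}
\item Conditions (A2)--(A4) hold at each dimension $j\le J$. Hence the upper bounds of Theorem \ref{thm:main} and Corollary \ref{cor:27} apply at that dimension.
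\item Suppose also that \eqref{eq:lm} holds with $E(\varepsilon\mid x)=0$, and that the support $\A$ of $\beta_0$ has fixed size. Under half-sampling or the paired bootstrap, for every $\pi\in(0,1)$,
\[
\limsup_nP\big(\text{some signed model on a set }A\supsetneq\A,\ |A|\le J,\text{ has frequency}\ge\pi\big)\le C(1-\pi),
\]
where $C$ depends only on $c_1/c_0$.
\end{enumerate}
\end{corollary}

Part 2 makes precise, for signed models, the principle of \cite{LR} that conditioning on dimension controls overfitting. The constant depends on neither $J$ nor $p_n$. The result covers the adaptive LASSO, the adaptive Elastic-Net, SCAD and best subset selection alike. Since it is simultaneous over dimensions, it is unaffected by using prediction weights to choose among the certified models.

\section{Extensions}\label{sec:ext}

\emph{Choosing the best of many candidates.} Suppose that the selector minimizes $\sum_iW_i\ell_M(Z_i)$, and that $M$ asserts that it is the unique minimizer of $E\ell_M$. A false $M$ has a rival $M'$ with $\theta_M=E(\ell_{M'}-\ell_M)\le0$. Assume that these loss differences have positive variances and uniformly bounded standardized third absolute moments. Then (A2) and (A4) hold for the sample means, and (A3) follows from Lemma \ref{lem:clt} in the appendix. Corollary \ref{cor:27} thus gives a nonparametric counterpart of rank verification \cite{GM,HF,Sood} with any number of competitors. It applies, for instance, to the support of a whole parsimony tree, where the assertion is that the tree minimizes the expected score. It does not apply to single clades, which are unions of such assertions.

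\emph{Whole solution paths.} Suppose that frequencies are computed for the initial segments $(M_1,\dots,M_j)$, $j\le J$, of a signed path. The bounds of Theorem \ref{thm:main} then hold for all $j$ at once, with no extra factor. Indeed, the rule that returns the shortest false initial segment is itself a selector, since selectors may depend on $P_n$. Whenever a false segment has frequency at least $\pi$, so does its shortest false initial segment.

\section{Discussion}

The frequency of a selected model carries its own correction for multiplicity. Adding candidates creates more ways to be wrong, but the regions on which different candidates are frequent must stay far apart. Under half-sampling, the worst case is no worse than a single two-sided test. In general the separation comes only from the omitted observations, and the bootstrap omits just enough of them because $e<3$.

The results have limits. They hold as $n\to\infty$ for a fixed threshold. They bound the probability of reporting a false model, which is different from the probability of error given that a model is reported. They do not cover the residual bootstrap. For the paired bootstrap at a fixed threshold above $1-1/e$, the exact value of $\Err(\pi)$ between the bounds of Theorem \ref{thm:main} remains open.

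\appendix
\section{Proofs}\label{app}

We use three published inequalities.

\emph{Finner's inequality} \cite{Fin}. Let $g_1,\dots,g_k$ be nonnegative functions of independent random variables. If each variable enters at most $m$ of the functions, then $E\prod_jg_j\le\prod_j(Eg_j^m)^{1/m}$.

\emph{Talagrand's inequality} \cite{Tal}. For every law $\nu$ on $\R^d$ there is a coupling of $X\sim\gamma$ and $X'\sim\nu$ with $E|X-X'|^2\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$.

\emph{Bolthausen's inequality} \cite{Bol}. Let $(c_{ij})$ be an $n\times n$ array with zero row and column sums, and let $\Pi$ be a uniform permutation. If $\sum_ic_{i\Pi(i)}$ has variance $v>0$, then its Kolmogorov distance from $N(0,v)$ is at most $Cn^{-1}v^{-3/2}\sum_{i,j}|c_{ij}|^3$, with $C$ universal.

\begin{proof}[Proof of Lemma \ref{lem:red}]
Choose $\delta_n\to0$ with $\delta_n\ge n^{-1/3}$ and $P\{D>n(\rho+\delta_n)\}\to0$. For large $n$ put $\rho_n=\rho+2\delta_n$. With $S$ independent of the weights, $\eta_n=P(|S|<D)\to0$.

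Given $S$, draw the weights and list the $D$ positive ones in random order. If $|S|<D$, abstain. Otherwise assign these weights to a uniformly chosen ordered $D$-tuple of distinct elements of $S$, and run the selector. Let $a_M(S)$ be the probability of obtaining $M$, given $S$ and the data.

Condition on the weights and on $|S|\ge D$, and average over $S$. The tuple is then uniform among ordered $D$-tuples of distinct indices. By exchangeability, the same is true of the indices in the original resample, given its list of positive weights. The two resamples can therefore be coupled to agree unless $|S|<D$. Hence $E^*a_M(S)\le F_M$ for every $M$, and the differences sum to at most $\eta_n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
For half-samples, a bound of this kind follows from the disjoint subsamples used in \cite{MB,SS}. When $\rho>1/2$, disjoint subsamples are not available. We use instead several subsamples with empty common intersection, built on a circle as in Katona's method \cite{Kat}.

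Fix $\pi'\in(\rho,\pi)$ and put $h=(\pi-\pi')/2$. Let $m_M(S)=E\{a_M(S)\mid S\}$ and $\mu_M=Ea_M(S)$, so that $\sum_M\mu_M\le1$. Define
\[
a'_M(S)=a_M(S)\one\{m_M(S)\le\mu_M/h\}.
\]
The indicator does not depend on the data, and it vanishes with probability at most $h$ by Markov's inequality. Once $\eta_n\le h$, the event $F_M\ge\pi$ therefore implies $E^*a'_M(S)\ge\pi'$.

Choose $k\ge2$ with $k\rho^{k-1}<\pi'^k/2$. Let $U_1,\dots,U_n,\omega_1,\dots,\omega_k$ be independent uniform points on a circle of length one, and put
\[
S_j=\{i:\omega_j\in[U_i,U_i+\rho_n)\}.
\]
Each $S_j$ has the law of $S$, and the $S_j$ are i.i.d.\ given $U_1,\dots,U_n$. By Jensen's inequality, $E^*\prod_ja'_M(S_j)\ge\pi'^k$ on the event $F_M\ge\pi$.

If $\bigcap_jS_j\ne\emptyset$, then all the $\omega_j$ lie in an arc of length $\rho_n$ that starts at one of them. This has probability at most $k\rho_n^{k-1}$, which is below $\pi'^k/2$ for large $n$. If the intersection is empty, each observation enters at most $k-1$ of the factors. Since $0\le a_M'\le1$, Finner's inequality gives
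\[
E\Big\{\prod_ja'_M(S_j)\,\Big|\,S_1,\dots,S_k\Big\}\le(\mu_M/h)^{k/(k-1)}
\]
in that case. Thus, for large $n$ and all $M$,
\[
\frac{\pi'^k}{2}P(F_M\ge\pi)\le E\Big[\one\Big\{\bigcap_jS_j=\emptyset\Big\}\prod_ja'_M(S_j)\Big]\le(\mu_M/h)^{k/(k-1)}.
\]
Take $L_n=\{M:\mu_M\ge1/K\}$. Summing over $M\notin L_n$ gives the bound $2\pi'^{-k}h^{-k/(k-1)}K^{-1/(k-1)}$, which is at most $\eta$ for large $K$. Finally, the probability in \eqref{eq:transfer} is at most $\eta+K\sup_MP(Q_M)+o(1)$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
We use the leave-one-out form of Stein's method \cite{Ste}. The covariance identity and the bound in \eqref{eq:bessel} are familiar from the analysis of bagging \cite{Efr,SBW}.

By Lemma \ref{lem:red} we may replace $F_{M_{n,l}}$ by $E^*a_l$, where $a_l=a_{M_{n,l}}(S)$. Put $a_0=1-\sum_{l\ge1}a_l$, $I_i=\one\{i\in S\}$ and $\sigma_n^2=(1-\rho_n)/\rho_n$.

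\emph{Step 1: construction of the limit.} By the Lindeberg condition we may truncate and recenter $f_n$, changing $T_n$ by $o_p(1)$. We may then assume that $T_n=\sum_i\xi_i$, where the $\xi_i$ are i.i.d., $\xi_i$ is a function of $Z_i$, and
\[
E\xi_i=0,\qquad |\xi_i|\le\delta_n\to0,\qquad nE\xi_1\xi_1^T\to I_d.
\]
It follows that $V_n=\sum_i\xi_i\xi_i^T\to I_d$ in $L^2$.

Let $Y_n=\rho_n^{-1}\sum_iI_i\xi_i$. Given the data, $Y_n-T_n$ is a sum of independent centered terms bounded by $\delta_n/\rho_n$, with total covariance $\sigma_n^2V_n$. Its conditional law therefore converges weakly to $N(0,\sigma^2I_d)$, in probability.

Define random measures on $\R^d$ by
\[
\nu_{n,l}(A)=E^*[a_l\one\{Y_n\in A\}],\qquad l=0,\dots,K.
\]
Their expectations sum to the law of $Y_n$, and these laws are tight. Hence $(T_n,\nu_{n,0},\dots,\nu_{n,K})$ is tight, with the weak topology on measures. Pass to a subsequence along which it converges in law to $(T,\nu_0,\dots,\nu_K)$. Then $T\sim N(0,I_d)$, and $\sum_l\nu_l=N(T,\sigma^2I_d)$ almost surely. The measures
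\[
\Lambda_l(dy)=\nu_l(dy)/\phi_\sigma(y-T)
\]
thus sum to Lebesgue measure, so they have densities $b_l\ge0$ that sum to one. Define $H_l$ by \eqref{eq:H}. Jointly with $T_n$, the variables $E^*a_l=\nu_{n,l}(\R^d)$ converge in law to $\nu_l(\R^d)=H_l(T)$. It remains to show that $(\Lambda_l)_l$ is independent of $T$.

\emph{Step 2: a cancellation.} Fix indices $l_1,\dots,l_m$, continuous compactly supported functions $v_1,\dots,v_m$, and $\psi\in C_c^\infty(\R^d)$. Choose $\zeta\in C_c^\infty(\R^d)$ equal to one on a neighborhood of the support of $\psi$. The functions
\[
g_j(t,y)=\zeta(t)v_j(y)/\phi_\sigma(y-t)
\]
are bounded and have bounded first and second derivatives in $t$. Put
\[
X_j=a_{l_j}g_j(T_n,Y_n),\qquad X_j'=a_{l_j}\nabla_tg_j(T_n,Y_n),
\]
\[
G_j=E^*X_j,\qquad G_j^{(i)}=E^*\{a_{l_j}g_j(T_n-\xi_i,Y_n)\mid I_i=0\}.
\]
When $I_i=0$, neither $a_{l_j}$ nor $Y_n$ involves $Z_i$. So $G_j^{(i)}$ is a function of the observations other than $Z_i$.

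For a bounded variable $X$, let
\[
\Delta_iX=E^*X-E^*(X\mid I_i=0)=\frac{E^*\{X(I_i-\rho_n)\}}{1-\rho_n}.
\]
Direct summation and Bessel's inequality for the orthogonal variables $I_i-\rho_n$ give
\begin{equation}\label{eq:bessel}
\sum_i\xi_i\Delta_iX=\sigma_n^{-2}E^*\{X(Y_n-T_n)\},\qquad\sum_i(\Delta_iX)^2\le\sigma_n^{-2}E^*X^2.
\end{equation}
By Taylor's formula in $t$,
\[
G_j-G_j^{(i)}=\Delta_iX_j+\xi_i^T(E^*X_j'-\Delta_iX_j')+O(|\xi_i|^2),
\]
with a deterministic constant in the remainder. Combining this with \eqref{eq:bessel} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:sq}
\sum_i(G_j-G_j^{(i)})^2=O(1+\tr V_n)
\end{equation}
and
\[
\sum_i\xi_i(G_j-G_j^{(i)})=\sigma_n^{-2}E^*\{X_j(Y_n-T_n)\}+V_nE^*X_j'+O\{\delta_n(1+\tr V_n)\}.
\]
When $T_n$ lies in the support of $\psi$, differentiating $1/\phi_\sigma(y-t)$ gives $X_j'=-\sigma^{-2}X_j(Y_n-T_n)$. The first two terms on the right then add up to $(V_n-\sigma^2\sigma_n^{-2}I_d)E^*X_j'$. Since $X_j'$ is bounded,
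\begin{equation}\label{eq:cancel}
\psi(T_n)\sum_i\xi_i(G_j-G_j^{(i)})\to0\quad\text{in }L^1.
\end{equation}

\emph{Step 3: independence.} Let $\chi:\R^m\to\R$ be smooth and bounded, with bounded first and second derivatives. The centered variable $\xi_i$ is independent of $(T_n-\xi_i,G^{(i)})$. Therefore
\begin{align*}
E\{T_n\psi(T_n)\chi(G)\}
&=\sum_iE\big[\xi_i\{\psi(T_n)\chi(G)-\psi(T_n-\xi_i)\chi(G^{(i)})\}\big]\\
&=E\{V_n\nabla\psi(T_n)\chi(G)\}\\
&\quad+\sum_jE\Big\{\partial_j\chi(G)\,\psi(T_n)\sum_i\xi_i(G_j-G_j^{(i)})\Big\}+O(\delta_n).
\end{align*}
The Taylor remainder was bounded using $|\xi_i|\le\delta_n$, \eqref{eq:sq} and $E\tr V_n=O(1)$. The sum over $j$ tends to zero by \eqref{eq:cancel}.

Now $G_j=\int g_j(T_n,y)\,\nu_{n,l_j}(dy)$ is a continuous function of $(T_n,\nu_{n,l_j})$. Its limit is $\zeta(T)\Gamma_j$, where $\Gamma_j=\int v_j\,d\Lambda_{l_j}$. Since $\zeta=1$ on the support of $\psi$, we conclude that
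\begin{equation}\label{eq:stein}
E\big[\{\nabla\psi(T)-T\psi(T)\}\chi(\Gamma)\big]=0\qquad\text{for all }\psi\in C_c^\infty(\R^d).
\end{equation}
Let $w(t)=E\{\chi(\Gamma)\mid T=t\}$. Then \eqref{eq:stein} reads $\int w\,\nabla(\psi\phi_1)\,dt=0$. Every test function has the form $\psi\phi_1$, so $w$ has zero distributional gradient and is almost everywhere constant. Taking for $\chi$ the sines and cosines of linear forms shows that $\Gamma$ is independent of $T$.

Each $H_l(x)$ is an increasing limit of variables $\int v\,d\Lambda_l$ with deterministic, continuous, compactly supported $v$. Hence $H$ is independent of $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
For \eqref{eq:p1} we condition on lines, as in \cite{LSST}. The open $R$-neighborhoods $E_l^R$ of the sets $E_l$ are disjoint. Fix a line parallel to $u_l$ that meets $E_l$, and parametrize it by $u_l^Tx$. Let $a\ge t$ be the smallest point of $E_l$ on this line, and let $m\le\bP(a)$ be the standard normal measure of the slice of $E_l$. The slice of $E_l^R$ contains that of $E_l$ and also the interval $(a-R,a)$. The ratio of the measures of the two slices is therefore at most
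\[
\frac{m}{m+\bP(a-R)-\bP(a)}\le\frac{\bP(a)}{\bP(a-R)}\le\frac{\bP(t)}{\bP(t-R)},
\]
where the last step uses log-concavity of $\bP$. By Fubini's theorem, $\gamma(E_l)\le\gamma(E_l^R)\bP(t)/\bP(t-R)$. Summing over $l$ proves \eqref{eq:p1}. In the two-sided case, apply this argument to each half of the line. The two added intervals lie on opposite sides of the origin because $t\ge R$.

For \eqref{eq:p2} we combine Marton's coupling argument \cite{Mar} with the computation behind Rankin's bound for spherical codes \cite{Ran}. Put $w=\exp\{-(k-1)R^2/k\}$. We claim that there are no $k$ sets $A_1,\dots,A_k$ at mutual distance at least $2R$ with $\gamma(A_i)>w$ for all $i$.

Suppose that there are. By Talagrand's inequality, we can couple one $X\sim\gamma$ with variables $X_i\sim\gamma(\cdot\mid A_i)$, drawn conditionally independently given $X$, so that
\[
E|X_i-X|^2\le2\log\{1/\gamma(A_i)\}<2(k-1)R^2/k.
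\]
This gives the contradiction
\[
2k(k-1)R^2\le E\sum_{i<j}|X_i-X_j|^2\le k\sum_iE|X_i-X|^2<2k(k-1)R^2.
\]

Now collect the $E_l$ into groups, closing a group as soon as its measure exceeds $w$. Since $\gamma(E_l)\le\bP(t)$, each closed group has measure at most $w+\bP(t)$. By the claim there are at most $k-1$ closed groups. The remaining sets have total measure at most $w$, and \eqref{eq:p2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
By Lemma \ref{lem:list}, it suffices to prove the bounds with $\M_n$ replaced by deterministic lists of bounded size. Pass to a subsequence along which the probability tends to its upper limit and the list has a fixed size $K\ge1$. We may also assume that the covariance of $\tilde f_n=(f_{M_{n,1}},\dots,f_{M_{n,K}})^T$ converges.

Write the limiting covariance as $UU^T$, where $U$ is $K\times d$ of rank $d$. Its rows $u_l^T$ are unit vectors. The function $f_n=(U^TU)^{-1}U^T\tilde f_n$ satisfies the hypotheses of Theorem \ref{thm:rep}. The covariance of $\tilde f_n-Uf_n$ tends to zero, so $T_{M_{n,l}}=u_l^TT_n+o_p(1)$ by (A2).

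Apply Theorem \ref{thm:rep}. By the portmanteau theorem and the independence of $H$ and $T$, the limit of the probability is at most $E\,\gamma(\bigcup_lE_l)$, where
\[
E_l=\{x:H_l(x)\ge\pi,\ u_l^Tx\ge t\}.
\]
These sets are closed. To see that they are separated, we use the Neyman--Pearson argument from randomized smoothing \cite{CRK}. Let $x\in E_l$ and $x'\in E_{l'}$, with $l\ne l'$. Then $H_l(x')\le1-\pi=\Phi(-z)$. So $b_l$ is a test of $N(x',\sigma^2I_d)$ with level $\Phi(-z)$, and its power against $N(x,\sigma^2I_d)$ satisfies
\[
\Phi(z)\le H_l(x)\le\Phi(-z+|x-x'|/\sigma).
\]
Hence $|x-x'|\ge2\sigma z=2R$. Lemma \ref{lem:pack} now applies for almost every $H$. For the two-sided statement, replace $u_l^Tx$ by $|u_l^Tx|$ in the definition of $E_l$.
\end{proof}

\begin{lemma}\label{lem:clt}
Assume (A1).
\begin{enumerate}
\item Let $g_i=g_n(Z_i)$ have mean zero, variance one and uniformly bounded third absolute moments. Then
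\[
\sup_x\Big|P^*\Big\{n^{-1/2}\sum_i(W_i-1)g_i\le x\Big\}-\Phi(x/\tau)\Big|\overset{p}{\to}0.
\]
\item Under (A5), conditions (A2) and (A3) hold for the least squares estimates of the parameters $v^T\beta_A$, where $|A|\le J$ and $|v|=1$. The scales satisfy $c_0/c_1\le ns_M^2$. If \eqref{eq:lm} holds with $E(\varepsilon\mid x)=0$ and $A\supset\A$, then also $ns_M^2\le c_1/c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the data and on the unordered weights. The sum in part 1 is then a permutation statistic with $c_{ij}=n^{-1/2}(g_i-\bar g)(W_j-1)$. It has mean zero and variance
\begin{equation}\label{eq:permvar}
\frac1{n(n-1)}\sum_i(g_i-\bar g)^2\sum_j(W_j-1)^2,
\end{equation}
which tends to $\tau^2$ in probability. Bolthausen's bound is $O_p(n^{-1/2})$. The Kolmogorov distance is bounded by one, so we may average over the unordered weights. This proves part 1.

For part 2, put $\varepsilon_A=y-x_A^T\beta_A$. By (A5), $\beta_A$ is bounded, and $x_A\varepsilon_A$ has mean zero and bounded fourth moments. By Chebyshev's inequality and \eqref{eq:permvar}, both the sample Gram matrix and the weighted Gram matrix equal $\Sigma_A+o_p(1)$. For the same reason $n^{-1/2}\sum_iW_ix_{iA}\varepsilon_{iA}=O_p(1)$. With $g=v^T\Sigma_A^{-1}x_A\varepsilon_A$, it follows that
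\begin{align*}
\sqrt n\,v^T(\hat\beta_A-\beta_A)&=n^{-1/2}\sum_ig(Z_i)+o_p(1),\\
\sqrt n\,v^T(\hat\beta_A^*-\hat\beta_A)&=n^{-1/2}\sum_i(W_i-1)g(Z_i)+o_p(1).
\end{align*}
Take $ns_M^2=Eg^2$. Since $E(\varepsilon_A^2\mid x)\ge c_0$, we have $Eg^2\ge c_0v^T\Sigma_A^{-1}v\ge c_0/c_1$. Conditions (A2) and (A3) now follow from these expansions and part 1. In the last case of the lemma, $E(\varepsilon_A^2\mid x)=\Var(y\mid x)\le c_1$, so $Eg^2\le c_1/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bounds.} Along any deterministic sequence of false models, (A3) and (A4) give
\[
F_M\le P^*(\hat\theta_M^*\ge0)=\Phi\{\hat\theta_M/(\tau s_M)\}+o_p(1)\le\Phi(T_M/\tau)+o_p(1).
\]
Fix $\eta>0$. The events $Q_M=\{F_M\ge\pi,\ T_M<\tau z-\eta\}$ thus have probability tending to zero, uniformly over false $M$. By \eqref{eq:transfer}, so does their union over false $M$. Apply Theorem \ref{thm:tail} with $t=\tau z-\eta$ and let $\eta\to0$. This proves the upper bounds in part 2.

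If $r>1/2$, take $k=\lfloor N\rfloor+1$. Then $k>N$, which is equivalent to $(k-1)\sigma^2/k>\tau^2/2$. Hence $e^{-(k-1)\sigma^2z^2/k}=o\{\bP(\tau z)\}$ as $z\to\infty$. This proves the upper bound in part 3.

\emph{Lower bounds.} We use Example 1 with the given weights, breaking ties arbitrarily. It satisfies (A2)--(A4) by Lemma \ref{lem:clt}. Put $T_{n,l}=n^{-1/2}\sum_ix_{il}y_i$. The vector $T_n$ converges in law to a centered Gaussian vector $T$ with unit variances and correlations $-c$.

With a single predictor, the two signed models have frequencies $\Phi(\pm T_{n,1}/\tau)+o_p(1)$. Both are false, so $\Err(\pi)\ge2\bP(\tau z)$.

Now take any integer $k\ge2$ with $2r-1<1/(k-1)$. This allows every $k<N$ when $r>1/2$, and every $k$ when $r\le1/2$. Choose $c\in[0,1/(k-1))$ with $c>2r-1$. The weights $W_i'=(n/D)\one\{W_i>0\}$ satisfy (A1) with $\sigma$ in place of $\tau$.

The selector returns the model $(l,+)$ whenever $\sum_iW_ix_{il}y_i>0$ and $\sum_iW_i'(x_{il}-x_{im})y_i>0$ for all $m\ne l$. A union bound and Lemma \ref{lem:clt} give $1-F_{(l,+)}\le\Psi_l(T_n)+o_p(1)$, where
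\[
\Psi_l(t)=\bP(t_l/\tau)+\sum_{m\ne l}\bP\Big(\frac{t_l-t_m}{\sigma\sqrt{2+2c}}\Big).
\]
For $\pi>1/2$ the events $F_{(l,+)}\ge\pi$ are disjoint. Therefore
\[
\Err(\pi)\ge\sum_{l=1}^kP\{\Psi_l(T)<\bP(z)\}.
\]

The inequality $c>2r-1$ is equivalent to $(1+c)\tau>\sigma\sqrt{2+2c}$. Take $\eta>0$ so small that $(1+c)\tau-\eta>\sigma\sqrt{2+2c}$, and consider the event
\[
\Omega_l=\{T_l>\tau(z+\eta/z),\ \ T_m+cT_l<\eta z\text{ for all }m\ne l\}.
\]
On $\Omega_l$ we have $T_l-T_m>\{(1+c)\tau-\eta\}z$ for all $m\ne l$. As $z\to\infty$, it follows that, uniformly on $\Omega_l$,
\[
\Psi_l(T)\le\bP(z+\eta/z)+o\{\bP(z)\}=\{e^{-\eta}+o(1)\}\bP(z).
\]
This is below $\bP(z)$ for large $z$. The variables $T_m+cT_l$, $m\ne l$, are independent of $T_l$, so
\[
P(\Omega_l)=\{e^{-\tau^2\eta}+o(1)\}\bP(\tau z).
\]
Letting $\eta\to0$ gives $\liminf_{\pi\to1}\Err(\pi)/\bP(\tau z)\ge k$. Together with the lower bound in part 2, this proves the remaining claims of part 3.

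\emph{Part 1.} Let $Z_i=(U_i,X_i)$, where $U_i$ is uniform on $[0,1]$ and $X_i$ is an independent standard normal variable. Let $\M_n$ be a partition of $[0,1]$ into $n^2$ equal intervals. Put $\theta_M=0$, $s_M=n^{-1/2}$ and
\[
\hat\theta_M=\bar X+\one\{U_i\in M\text{ for some }i\}.
\]
Define $\hat\theta_M^*$ in the same way from the resample, using the weighted mean. A fixed interval contains no $U_i$ with probability at least $1-1/n$, so (A2) and (A3) hold.

Let the selector return the interval that contains the smallest resampled $U_i$, provided that its $\hat\theta_M^*$ is nonnegative, and abstain otherwise. The weighted mean tends to zero in probability, so the probability of abstaining is $o(1)$. The interval containing $\min_iU_i$ thus has frequency at least $P(W_1>0)-o_p(1)=\rho-o_p(1)$. Every model is false, so $\Err(\pi)=1$ for $\pi<\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
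Condition (A4) holds by step 3 of Algorithm 1, and Lemma \ref{lem:clt} gives (A2) and (A3). This proves part 1.

In part 2 we have $\tau=1$ and $3/4<\sigma\le1$. We may assume that $z\ge1$, since otherwise the bound is trivial for large $C$. Put $\kappa=c_1/c_0$, and consider the signed models on sets $A\supset\A$ with $|A\setminus\A|=m\ge1$. These models are false. By part 1 and Corollary \ref{cor:27}, the probability that one of them reaches frequency $\pi$ has upper limit at most $C_0(1-\pi)$, with $C_0$ universal. We use this bound for $m<16\kappa^2$.

For larger $m$, fix $\eta\in(0,z)$. Apply the first paragraph of the proof of Theorem \ref{thm:main} to each of the $m$ null coefficients. Outside an event of vanishing probability, in any such model with $F_M\ge\pi$, all $m$ signed standardized estimates are at least $z-\eta$.

Now attach to $M$ the sum of these $m$ signed coefficients, divided by $\sqrt m$, and let $T_M$ be its standardized estimate. By Lemma \ref{lem:clt}, the scales of all these estimates lie between $(\kappa n)^{-1/2}$ and $(\kappa/n)^{1/2}$. Hence $T_M\ge(z-\eta)\sqrt m/\kappa$ for such a model.

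The normal hazard rate at $x$ is at least $x$, so $\bP(t)/\bP(t-R)\le e^{-Rt+R^2/2}$. Apply Theorem \ref{thm:tail} and let $\eta\to0$. The upper limit of the probability at this dimension is at most
\[
\exp\{-z^2(\sigma\sqrt m/\kappa-1/2)\}\le e^{-z^2}\exp\{-3\sqrt m/(8\kappa)\},
\]
where we used $\sigma\sqrt m/\kappa\ge3$ and $z\ge1$. The last factor is summable in $m$, and $e^{-z^2}=O\{\bP(z)\}$. Summing over the finitely many dimensions gives the claim, with a constant that depends only on $\kappa$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{LR} H. Liu and J. S. Rao. Prediction weighted maximum frequency selection. arXiv:1702.02286, 2017.
\bibitem{Zou} H. Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\bibitem{Fel} J. Felsenstein. Confidence limits on phylogenies: an approach using the bootstrap. \emph{Evolution} 39, 1985.
\bibitem{EHH} B. Efron, E. Halloran and S. Holmes. Bootstrap confidence levels for phylogenetic trees. \emph{Proc. Natl. Acad. Sci. USA} 93, 1996.
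\bibitem{ET} B. Efron and R. Tibshirani. The problem of regions. \emph{Ann. Statist.} 26, 1998.
\bibitem{ST} H. Shimodaira and Y. Terada. Selective inference for testing trees and edges in phylogenetics. arXiv:1902.04964, 2019.
\bibitem{BY} P. B\"uhlmann and B. Yu. Analyzing bagging. \emph{Ann. Statist.} 30, 2002.
\bibitem{HLZY} J. Huang, Y. Liu, T. Zhu and Z. Yang. The asymptotic behavior of bootstrap support values in molecular phylogenetics. \emph{Syst. Biol.} 70, 2021.
\bibitem{GM} S. Gutmann and Z. Maymin. Is the selected population the best? \emph{Ann. Statist.} 15, 1987.
\bibitem{HF} K. Hung and W. Fithian. Rank verification for exponential families. \emph{Ann. Statist.} 47, 2019.
\bibitem{Sood} A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065, 2025.
\bibitem{Bach} F. Bach. Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202, 2009.
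\bibitem{BCF} R. Baranowski, Y. Chen and P. Fryzlewicz. Ranking-based variable selection for high-dimensional data. \emph{Statist. Sinica} 30, 2020.
\bibitem{MB} N. Meinshausen and P. B\"uhlmann. Stability selection. \emph{J. R. Stat. Soc. B} 72, 2010.
\bibitem{SS} R. D. Shah and R. J. Samworth. Variable selection with error control: another look at stability selection. \emph{J. R. Stat. Soc. B} 75, 2013.
\bibitem{SBW} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600, 2023.
\bibitem{ASW} M. Adrian, J. A. Soloff and R. Willett. Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268, 2024.
\bibitem{SM} Q. Sun and O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026.
\bibitem{ZJ} T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. arXiv:2011.09462, 2020.
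\bibitem{LMT} S. Liu, J. Markovic-Voronov and J. Taylor. Black-box selective inference via bootstrapping. arXiv:2203.14504, 2022.
\bibitem{GVW} F. Gunsilius, D. Van Dijcke and K. W\"uthrich. Inference after coding agents. arXiv:2611.23174, 2026.
\bibitem{vdV} A. W. van der Vaart. An asymptotic representation theorem. \emph{Int. Stat. Rev.} 59, 1991.
\bibitem{Fin} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1992.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Bol} E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 1984.
\bibitem{Kat} G. O. H. Katona. A simple proof of the Erd\H{o}s--Chao Ko--Rado theorem. \emph{J. Combin. Theory B} 13, 1972.
\bibitem{Ste} C. Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
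\bibitem{Efr} B. Efron. Estimation and accuracy after model selection. \emph{J. Amer. Statist. Assoc.} 109, 2014.
\bibitem{LSST} J. D. Lee, D. L. Sun, Y. Sun and J. E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 2016.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{Ran} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. \emph{Proc. Glasgow Math. Assoc.} 2, 1955.
\bibitem{CRK} J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{Proc. ICML}, 2019.
\end{thebibliography}

\end{document}
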